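# Optimal Rates for the Intrinsic Volumes of the Sample Minkowski Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonetti and Vitale showed that the surface area of the sample Minkowski polytope converges at the rate $n^{-1/2}$. We determine how far this extends to the other intrinsic volumes $V_j$ in $\mathbb R^d$, $d\ge3$. Consider the absolutely continuous, uniformly nondegenerate distributions carried by a fixed annulus about the mean. Over this class, the optimal worst-case error in estimating $V_j$ of the limiting body, $j\ne d-1$, is $n^{-\min\{1/2,\,2/(2d-1-j)\}}$ up to logarithmic factors. The lower bound holds for every statistic, and the polytope attains it without any smoothness assumption. For $d\ge6$, surface area is thus the only one of $V_1,\dots,V_d$ that can be estimated at the rate $n^{-1/2}$ throughout the class.

## 1. Introduction

Bonetti and Vitale [4] studied the polytope $P_n$ whose facet normals and areas are read off from a centered random sample. They proved that it converges to a convex body, and that integrals of smooth functions against its surface area measure are asymptotically normal. Their example is the surface area. It is natural to ask whether volume, mean width, and the remaining intrinsic volumes are recovered equally well.

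In general they are not, either by $P_n$ or by any other statistic. For $d\ge3$ and the class of distributions defined in (2) below, we prove a lower bound with exponent $\min\{1/2,\,2/(2d-1-j)\}$ for $V_j$, $j\neq d-1$. The examples have many small vertices along a curved ridge of dimension $j-1$. Truncating a vertex changes the distribution linearly in a parameter $\tau$, but changes $V_j$ by a multiple of $\tau^{j/(d-1)}$. This is a polynomial only for the surface area. We then show that $V_j(P_n)$ attains the bound up to logarithms, so all the exponents are exact.

The closest earlier results concern Hausdorff distance. For random unit normals, Abdallah and Mérigot [1] obtained the rate $n^{-2/(d(d+3))}$. The sharp stability theorem of Böröczky, Machado, and Ramos [5], combined with the usual entropy bound for support functions, improves this to $n^{-2/(d-1)^2}$ for $d\ge6$. The same entropy bound and Minkowski's inequality already give the right upper exponent for the volume, so the difficulty in our upper bound lies in $j\le d-2$. For optimal transport potentials, González-Sanz, Mordant, and Sheng [10] obtained sharp exponents by linearization and duality, assuming a smooth, strongly convex limit. We also linearize, but our estimates must hold with no control of curvature.

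Several tools are borrowed. Corner cutting appears in [11]. Lower bounds by moment matching go back to [15] and were applied to transport distances in [17]. Our use of contact sets is modeled on [19], and our decomposition by obstacle problems on [18]. The covering in Lemma 4 combines the logarithmic Laplace transform, as used in [7] and [13], with the idea of counting primal and dual cells together [2].

## 2. Background and Preliminaries

Throughout, $d\ge3$, $1\le j\le d$, and
$$m=d-1,\qquad k=d-j.$$
We write $h_K$ and $S_K$ for the support function and surface area measure of $K$, $V=V_d$ for volume, and $B^d$ for the unit ball. Our general reference is [20]. By Crofton's formula, $V_j(K)$ is the suitably normalized invariant measure of the $k$-flats that meet $K$.

The following facts about Minkowski's problem are known; see [8], [11], and [1, Section 3].

**Theorem 1.** *Let $\varphi$ be a measure on $S^{d-1}$ of mass at most $M$, with $\int u\,d\varphi=0$ and $\int|\langle u,e\rangle|\,d\varphi\ge1/M$ for all unit vectors $e$.*

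(i) *There is a convex body $K$, unique up to translation, with $S_K=\varphi$. A translate satisfies $rB^d\subset K\subset r^{-1}B^d$, where $r=r(d,M)>0$.*

(ii) *If two such measures have bounded-Lipschitz distance $\varepsilon$, their bodies have translates within Hausdorff distance $C(d,M)\varepsilon^{1/d}$.*

(iii) *If $\varphi$ has a smooth positive density, then $K$ is smooth with positive curvature.*

We use Minkowski's inequality in the quantitative form of [9]:
$$\frac1d\int h_L\,dS_K\ge V(K)^{m/d}V(L)^{1/d}\bigl(1+c_d\,\mathcal A(K,L)^2\bigr).\tag{1}$$
Here $\mathcal A(K,L)$ is the minimum of $V(K\triangle L')/V(K)$ over positive homothets $L'$ of $L$ with $V(L')=V(K)$.

The Wulff shape of a positive continuous function $q$ on $S^{d-1}$ is $W=\{x:\langle x,u\rangle\le q(u)\text{ for all }u\}$. Its surface area measure is carried by the contact set $\{h_W=q\}$. By Aleksandrov's lemma, the derivative of $V(W)$ when $q$ is varied in a continuous direction $\dot q$ is $\int\dot q\,dS_W$ [20, Section 7.5].

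For a measure $\sigma$ on $\mathbb R^d$, put $\varphi_\sigma(A)=\int1_A(x/\|x\|)\|x\|\,d\sigma(x)$. Let $X,X_1,X_2,\dots$ be independent with law $\mu$. Taking for $\sigma$ the law of $X-EX$ gives the surface area measure of the limiting body $K_\mu$ of [4]. Taking the empirical law of $X_1-\overline X_n,\dots,X_n-\overline X_n$ gives that of $P_n$.

Let $\mathcal P_R$ consist of the absolutely continuous $\mu$ such that
$$R^{-1}\le\|X-EX\|\le R\ \text{ a.s.},\qquad E|\langle X-EX,e\rangle|\ge R^{-1}\ \text{ for all }e\in S^{d-1}.\tag{2}$$
We fix $R>d$, noting that the uniform law on $\{1\le\|x\|\le2\}$ belongs to $\mathcal P_d$. Finally, set
$$\alpha_{d-1}=\frac12,\qquad \alpha_j=\min\Bigl\{\frac12,\frac2{2d-1-j}\Bigr\}\quad(j\ne d-1).$$

## 3. Lower Bound

The second part of the next theorem shows that the obstruction persists when the distribution is held fixed.

**Theorem 2.** *Let $\widehat V_n=\widehat V_n(X_1,\dots,X_n)$ be any sequence of real-valued statistics, and put*
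$$p_n(\mu)=P_\mu\bigl\{|\widehat V_n-V_j(K_\mu)|>n^{-\alpha_j}(\log n)^{-4}\bigr\}.$$
*Then* (i) *$\sup_{\mu\in\mathcal P_R}p_n(\mu)\ge1/3$ for all $n\ge n_0(d,R)$, and* (ii) *there is a single $\mu\in\mathcal P_R$ with $p_n(\mu)>1/4$ for infinitely many $n$.*

*Proof.* Let $\mathcal P^\circ$ be the set of mean-zero members of $\bigcup_{R'<R}\mathcal P_{R'}$. We prove a local assertion, which contains (i):

($*$) *Given a total variation neighborhood of $\mu\in\mathcal P^\circ$, for all large $n$ and every $\widehat V_n$ it contains some $\mu'\in\mathcal P^\circ$ with $p_n(\mu')\ge1/3$.*

In this section constants may depend on $\mu$ and on the neighborhood.

*Replacing a cap.* Let $K=K_\mu$. Since $S_K$ is absolutely continuous, almost every boundary point has a unique normal and is the only support point for that normal. Take such a point, with normal $e$, and a small cap about it. Choose coordinates $(y,w,s)\in\mathbb R^{j-1}\times\mathbb R^k\times\mathbb R$, translating $K$ if necessary, so that $e=(0,0,1)$, the cap is $K\cap\{s>0\}$, and the origin is in the relative interior of its base $F$. Put $K_-=K\cap\{s\le0\}$.

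Let $A$ be the set of normals of $K$ at boundary points with $s>0$, and let $\pi=P\{X/\|X\|\in A\}$. Since $\int_Au\,dS_K=|F|e$, the conditional mean of $X$ on this event is $be$, with $b=|F|/\pi$. As the cap shrinks, $A$ shrinks to $e$ and $\pi\to0$. In particular, $b$ stays in a compact subinterval of $(1/R,R)$.

Suppose that $\rho$ is concave on $F$, vanishes on $\partial F$, and has its graph in $K$. On the event $\{X/\|X\|\in A\}$, replace $X$ by
$$b(-\nabla\rho(p),1),\qquad p\text{ uniform in }F.\tag{3}$$
The new law has mean zero, and its body is the union of $K_-$ and the region between $F$ and the graph. If the cap and the slope of $\rho$ are small, this law is close to $\mu$ in total variation and satisfies (2) with a constant smaller than $R$.

*The ridge.* Fix a small $s_0>0$ and then a much smaller $r_1>0$. For small $\delta$, put
$$v_y=(y,0,s_0-\|y\|^2),\qquad y\in\delta\mathbb Z^{j-1},\quad\|y\|\le2r_1.$$
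Let $Q$ be the convex hull of $K_-$ and these points. It is a body of the kind just described. Its upper boundary over $F$ has slope $O(s_0)$, because each tangent plane passes through some $v_y$ and lies above $F$.

There are $N\asymp\delta^{1-j}$ grid points with $\|y\|\le r_1$. For these, define
$$D_y(x)=\langle v_y-x,(2y,0,1)\rangle,\qquad C_y(\sigma)=Q\cap\{D_y\le\sigma\delta^2\},\quad0\le\sigma\le\tfrac13.$$
By Lemma 1 below, caps at different vertices are disjoint, and caps at the same vertex are homothetic about it. By the same lemma, we can choose $\sigma_y$ so that cutting off $C_y(\sigma_y)$ lowers $V_j$ by exactly $c_1\delta^{j+1}$.

For $\tau\in[0,1]^N$, let $Q_\tau$ be obtained by cutting off all the caps $C_y(\sigma_y\tau_y^{1/m})$. The cutting planes have slope at most $2r_1$. Since $V_j$ is a valuation, each cut lowers it by $V_j(\text{cap})-V_j(\text{base})$. Homogeneity therefore gives
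$$V_j(Q_\tau)=V_j(Q)-c_1\delta^{j+1}\sum_y\tau_y^{j/m}.\tag{4}$$

Let $\mu_\tau$ be the law obtained from $Q_\tau$ by (3). Say that an observation has *label* $y$ if it is drawn by (3) with $p$ in the projection of $C_y(\sigma_y)$. This has probability $O(\delta^{2d-1-j})$, independent of $\tau$. Over that projection, the gradient of the untruncated boundary is constant along rays from $(y,0)$. Thus an observation with label $y$ equals $b(2y,0,1)$ with probability $\tau_y$, and otherwise has a law that does not depend on $\tau$. The law of an unlabeled observation does not depend on $\tau$ either.

*Testing.* If $\alpha_j=1/2$, fix $\delta$ and let one coordinate $\tau_y$ be either $1/2$ or $1/2+cn^{-1/2}$. If $j=1$, take $\delta^{2d-2}=c/n$ and let the single coordinate be either $0$ or $1$. For small $c$, in both cases, the two sample laws have total variation distance at most $1/3$, while the values (4) differ by a constant multiple of $n^{-\alpha_j}$.

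In the remaining cases, $j\ge2$ and $\gamma=j/m\le3/2$ is not an integer. Take $\delta^{2d-1-j}=1/n$ and $L=\lceil\log n\rceil$. By Bernstein's theorem [3], the uniform distance on $[0,1]$ from $x^\gamma$ to the polynomials of degree at most $L$ is at least $cL^{-2\gamma}$. By duality, there are two finitely supported probability measures on $[0,1]$ whose moments of orders $1,\dots,L$ agree and whose moments of order $\gamma$ differ by at least $cL^{-3}$.

Draw the $\tau_y$ independently from one or the other measure. Given the labels, the two resulting sample laws are identical unless some label occurs more than $L$ times. That event has probability at most $NC^L/L!\to0$. On the other hand, $N$ grows as a positive power of $n$. By Chebyshev's inequality, the values (4) lie, with probability tending to one, in two intervals separated by
$$c\,\delta^{j+1}NL^{-3}\asymp n^{-\alpha_j}(\log n)^{-3}.$$

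In every case we may use $\widehat V_n$ to test between the two alternatives. For large $n$, it follows that for some $\tau$ the error exceeds $n^{-\alpha_j}(\log n)^{-4}$ with probability at least $1/3$.

To obtain absolutely continuous laws, add to (3) an independent vector uniform in a very small centered ball. The comparison of the sample laws remains valid. By Theorem 1(ii), the values (4) move arbitrarily little. This proves ($*$).

*A fixed distribution.* The total variation closure of $\mathcal P^\circ$ is a complete metric space contained in $\mathcal P_R$. On it $V_j(K_\mu)$ is continuous, so $p_n$ is lower semicontinuous. The sets $\bigcap_{n\ge l}\{p_n\le1/4\}$ are therefore closed, and by ($*$) they have empty interior. Baire's theorem gives (ii). □

**Lemma 1.** *For small $\delta$, the caps $C_y(\sigma)$ are disjoint for different $y$, and for fixed $y$ they are homothetic about $v_y$, with size proportional to $\sigma$. Their projections to $F$ have area $O(\delta^{2d-1-j})$. Cutting off $C_y(1/3)$ lowers $V_j(Q)$ by at least $c_1\delta^{j+1}$, for some $c_1>0$.*

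*Proof.* We have $D_y(v_{y'})=\|y-y'\|^2$, and $D_y\ge s_0/2$ on $K_-$. Thus $D_y\ge\delta^2$ at every generating point of $Q$ other than $v_y$. Hence $Q$ coincides in $\{D_y\le\delta^2\}$ with its support cone at $v_y$, which gives the homothety.

Write a point of $C_y(1/3)$ as a convex combination of generating points. The weight of $v_y$ is at least $2/3$, which gives disjointness. The total weight of $K_-$ is $O(\delta^2)$, and the weighted sum of the $\|y'-y\|^2$ is at most $\delta^2$. So the first $j-1$ coordinates of the point are within $O(\delta)$ of $y$, and the next $k$ are $O(\delta^2)$. The area bound follows, since $j-1+2k=2d-1-j$.

For $j\ge2$, let $Z$ be the convex hull of $v_y$ and the points $v_y+(v_{y\pm\delta e_l}-v_y)/7$, $1\le l<j$. For $j=1$, let $Z=[v_y,v_y-\delta^2e/7]$. Then $Z\subset Q\cap\{w=0\}$ has $j$-volume at least $c\delta^{j+1}$, and $D_y\le\delta^2/7$ on $Z$.

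Consider the $k$-flats through points of $Z$ that make a sufficiently small fixed angle with the $w$-coordinate space. Their invariant measure is at least $c\delta^{j+1}$. On each of them $D_y-\langle a,w\rangle$ is constant for some small vector $a$. The inequality $|\langle a,w\rangle|\le D_y/2$ holds at the generating points, and hence on $Q$. Such a flat therefore meets $Q$ only where $D_y\le2\delta^2/7<\delta^2/3$. Crofton's formula finishes the proof. □

## 4. Rate of Convergence

We next show that none of the exponents in Theorem 2 can be lowered. In this section the constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$ and $R$.

**Theorem 3.** *For $\mu\in\mathcal P_R$ and $n\ge n_0(d,R)$, with probability at least $1-n^{-2}$,*
$$|V_j(P_n)-V_j(K_\mu)|\lesssim n^{-\alpha_j}(\log n)^6,\qquad j=1,\dots,d.$$

*Proof.* We may take $EX=0$. Let $\mu_n$ be the empirical measure. Let $\mathcal D$ consist of the Boolean combinations of a fixed, sufficiently large number of sets defined by inequalities of degree at most two. This is a translation-invariant Vapnik–Chervonenkis class. The relative deviation inequalities [6, Theorem 5.1] and Hoeffding's inequality show that, with probability at least $1-n^{-2}$,
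$$\|\overline X_n\|\le\eta,\qquad|\mu_n(D)-\mu(D)|\le\eta\sqrt{\mu_n(D)+\mu(D)}\quad(D\in\mathcal D),\tag{5}$$
where $\eta=C\sqrt{(\log n)/n}$. The rest of the argument is deterministic.

Applying (5) to balls settles $j=d-1$, since $2V_{d-1}(P_n)=n^{-1}\sum\|X_i-\overline X_n\|$. Assume from now on that $k\ne1$, and put $t=n^{-\alpha_j}$.

*Interpolation.* Let a prime denote translation by $-\overline X_n$. The three measures
$$\mu,\qquad\tfrac12(\mu_n+\mu'),\qquad\mu_n'$$
have mean zero. The first gives $K_\mu$ and the last gives $P_n$. By (5), Theorem 1 applies to their mixtures with uniform constants.

Convolve all the measures with a smooth symmetric probability density supported in $n^{-d}B^d$. By Jensen's inequality, this preserves (5). Also add $n^{-d}$ times spherical Lebesgue measure to the three surface area measures. For either consecutive pair, interpolate these linearly, obtaining smooth bodies $K_s$, $0\le s\le1$. By Theorem 1(ii), it suffices, up to an error $O(1/n)$, to bound the change of $V_j(K_s)$ between $s=n^{-d}$ and $s=1-n^{-d}$.

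Let $\nu$ be twice the difference of the pair, namely $(\mu_n-\mu)+(\mu'-\mu)$ or $(\mu_n'-\mu')+(\mu_n'-\mu_n)$. Fix $s$, and write $K=K_s$, $h=h_K$, $S=S_K$, and $\kappa=\min(s,1-s)/2$. Translate so that $rB^d\subset K\subset r^{-1}B^d$. Then
$$\nu=(\sigma_1-\sigma_2)+(\sigma_3-\sigma_4),\qquad\varphi_{\sigma_i}\le S/\kappa.\tag{6}$$
Here all $\sigma_i$ are carried by $\mathbb A=\{1/(2R)\le\|x\|\le2R\}$, the pair $\sigma_1,\sigma_2$ satisfies the second inequality of (5), and $\sigma_3$ is a translate of $\sigma_4$ by a vector of length at most $\eta$.

*Linearization.* For a function $q$ on the sphere, put $H[q]=\nabla^2q+qI$. Define
$$d\omega=h\,dS,\qquad\mathcal Lz=\operatorname{tr}\bigl(H[h]^{-1}H[hz]\bigr),\qquad\Delta=\mathcal L-m.$$
This is a form of Hilbert's operator; see [14]. If $h$ varies with velocity $hz$, then $S$ varies with velocity $(\mathcal Lz)S$. The operator $\Delta$ is elliptic, annihilates constants, and is self-adjoint in $L^2(\omega)$, with Dirichlet form
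$$\mathcal E(z)=-\int z\Delta z\,d\omega=\int h^2\langle H[h]^{-1}\nabla z,\nabla z\rangle\,dS.$$
The kernel of $\mathcal L$ is $\mathcal N=\{\langle x,\cdot\rangle/h:x\in\mathbb R^d\}$. In particular, the implicit function theorem lets us choose $K_s$ to depend smoothly on $s$.

All $L^p$ norms below refer to $\omega$. Let $\mathcal L^{-1}$ be the inverse on $\mathcal N^\perp$, extended by zero on $\mathcal N$. Put $G_\varepsilon=(\varepsilon^{-1}-\Delta)^{-1}$. By the maximum principle and self-adjointness, $G_\varepsilon/\varepsilon$ is a contraction on every $L^p$. Finally, write
$$\nu[v]=\int h(x)\,v(x/\|x\|)\,d\nu(x).$$

For $k=0$, put $U=V$ and $f=1$. For $k\ge2$, we smooth Crofton's formula:
$$U(K)=\int\beta\bigl(t^{-k}\operatorname{vol}_k(K\cap F)\bigr)\,dF,\qquad\beta(x)=1-(1-x)_+^2.$$
A flat meeting $(1-Ct)K$ cuts $K$ in volume at least $t^k$, so $|U(K)-V_j(K)|\lesssim t$. For each direction of flats, the section volumes of strictly convex bodies are continuous in the body and in the position of the flat. Fubini's theorem therefore shows that a velocity $hz$ changes $U$ at the rate $\int fz\,d\omega$, where
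$$f(u)=c_{d,k}\,t^{-k}E\,\beta'\bigl(t^{-k}\operatorname{vol}_k(K\cap(\nabla h(u)+F))\bigr).\tag{7}$$
Here $F$ is a uniform random $k$-subspace, and $\nabla h(u)$ is the support point with normal $u$.

Translation invariance gives $f\perp\mathcal N$. Concavity of $\beta$ gives $U(\lambda K)\le\lambda^dU(K)$ for $\lambda\ge1$, and hence $\|f\|_1\lesssim1$. Also $0\le f\lesssim t^{-k}$.

Set $f_1=d\,\mathcal L^{-1}f-f$, so that $\mathcal L^{-1}f=G_1f_1$. Lemma 2 below gives $\|f_1\|_1\lesssim1$ and $\|f_1\|_\infty\lesssim t^{-k}$. Along our path $(\mathcal Lz)S=\varphi_\nu/2$, so self-adjointness yields
$$\frac d{ds}U(K_s)=\tfrac12\,\nu[G_1f_1].\tag{8}$$

*The estimate.* Lemma 5 shows that if $|g|\le1$, $\|g\|_1\le a$, $n^{-2}\le a\lesssim1$, and $0<\varepsilon\le1$, then
$$|\nu[G_\varepsilon g]|\lesssim\kappa^{-1}(\log n)^2\,a\,\bigl(\eta+\Theta(a,\varepsilon)\bigr),\tag{9}$$
where
$$\Theta(a,\varepsilon)=\sup_{0<\delta\le\varepsilon}\min\bigl\{\delta,\ \eta\,\delta^{1-m/4}(a+\delta^m)^{-1/4}\bigr\}.$$
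Apply this with $g=ct^kf_1$, $a=t^k\ge1/n$, and $\varepsilon=1$. For $\delta\ge t$, the second entry of the minimum is at most

- $\eta\,t^{1-(m+k)/4}$ if $m\ge4$;
- $\eta\,t^{1-m/2}$ if $k=m$;
- $\eta$ if $k=0$ and $m\le3$.

Each of these equals $\eta\sqrt n\,t$ in the case indicated. Thus (8) is $O(\kappa^{-1}t(\log n)^{5/2})$ in these cases.

There remains $(m,k)=(3,2)$, where $t=n^{-2/5}$ and $\Theta(a,\varepsilon)\le\eta(\varepsilon/a)^{1/4}$. Suppose that $\|g\|_\infty\lesssim t^{-2}$ and $\|g\|_1\lesssim1$. Split $g$ into the part where $|g|\le1$ and $O(\log n)$ dyadic levels. Apply (9) to each normalized part, taking for $a$ the measure of its level set plus $n^{-2}$. This gives
$$|\nu[G_\varepsilon g]|\lesssim\kappa^{-1}(\log n)^3\eta\,\bigl(1+\varepsilon^{1/4}\|g\|_{4/3}\bigr).\tag{10}$$

Lemma 6 gives $\int fG_1f\,d\omega\lesssim1/t$. The same holds for $f_1$, since $\mathcal L^{-1}$ is bounded on $L^2$ and commutes with $G_1$. For $g_\varepsilon=G_\varepsilon f_1/\varepsilon$, the spectral theorem and Hölder's inequality now give
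$$\|g_\varepsilon\|_2^2\le\varepsilon^{-1}\int f_1G_1f_1\,d\omega\lesssim(\varepsilon t)^{-1},\qquad\|g_\varepsilon\|_{4/3}\lesssim(\varepsilon t)^{-1/4}.$$
Also $\|f_1\|_{4/3}\lesssim t^{-1/2}$. Choose a power of two $\varepsilon_0\asymp t$. By the resolvent identity,
$$G_1f_1=G_{\varepsilon_0}f_1+\frac12\sum_{\varepsilon=\varepsilon_0,\,2\varepsilon_0,\dots,\,1/2}G_{2\varepsilon}g_\varepsilon.$$
Applying (10) to each term bounds (8) by a constant times $\kappa^{-1}(\log n)^4\eta\,t^{-1/4}\asymp\kappa^{-1}t(\log n)^{9/2}$.

In all cases, integrating $\kappa^{-1}$ over $n^{-d}\le s\le1-n^{-d}$ costs one more logarithm. □

The lemmas retain the notation of this proof. Let $\mathcal W=\bigcap_{p<\infty}W^{2,p}(S^{d-1})$.

We first record an estimate for Wulff shapes. Let $q>0$ be continuous, and suppose that it agrees on an open set $\Omega$ with a member of $\mathcal W$. Let $W$ be the Wulff shape of $hq$, with contact set $\Gamma$. Then
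$$S_W\le1_\Gamma\,(\mathcal Lq/m)_+^m\,S\qquad\text{on }\Omega.\tag{11}$$
Indeed, for $u\in\Gamma\cap\Omega$, a support point of $W$ with normal $u$ must be the gradient at $u$ of the homogeneous extension of $hq$. Moreover, $H[hq]\ge0$ at almost every such $u$. The area formula holds for $W^{1,p}$ maps with $p>m$ [16], and it bounds the density of $S_W$ by $\det H[hq]$. The arithmetic-geometric mean inequality gives (11).

**Lemma 2.** *If $z\in\mathcal W$, $|\mathcal Lz|\le1$, and $M=\max z>0$, then*
$$\omega\{z>M/2\}\gtrsim\min(M,1)^m.\tag{12}$$
*Moreover, $\mathcal L^{-1}$ has norm $O(1)$ on $L^p$ for $1\le p\le\infty$.*

*Proof.* Take $q=\min(1,3/2-z/M)$ and $\Omega=\{z>M/2\}$. Then $K/2\subset W\subset K$, and $h_W\le h/2$ in some direction. So $K\setminus W$ contains a ball of radius $\gtrsim1$. Radial projection of this ball shows that $\partial W\cap\operatorname{int}K$ has area $\gtrsim1$. Almost every point of that set has its normal in $\Gamma$, and therefore in $\Omega$. By (11), $1\lesssim(1+1/M)^mS(\Omega)$, which is (12). In particular,
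$$\|z\|_\infty\lesssim\|z\|_1+\|\mathcal Lz\|_\infty.\tag{13}$$

The orthogonal projection onto $\mathcal N$ has norm $O(1)$ on $L^\infty$, because $\int\langle u,e\rangle^2dS\gtrsim1$ for unit vectors $e$. Also $\mathcal L1=m$. For the $L^\infty$ bound, it is thus enough to consider smooth $g$ orthogonal to $\mathcal N$ and to the constants. Then $z=\mathcal L^{-1}g$ is smooth and $\int z\,d\omega=0$.

For small $\tau$, the function $h(1+\tau z)$ is the support function of a body $L$, and
$$\frac1d\int h_L\,dS=V(K),\qquad V(L)=V(K)+\frac{\tau^2}2\int zg\,d\omega+O(\tau^3).$$
Let $\ell\in\mathcal N$ minimize $\|z-\ell\|_1$. Expanding the symmetric difference to first order gives $V(K)\mathcal A(K,L)=|\tau|\,\|z-\ell\|_1+o(\tau)$. Hence (1) implies
$$\|z-\ell\|_1^2\lesssim-\int(z-\ell)g\,d\omega\le\|z-\ell\|_1\|g\|_\infty.$$
By (13), $\|z-\ell\|_\infty\lesssim\|g\|_\infty$. Projecting onto $\mathcal N^\perp$ gives the same bound for $z$. Duality and interpolation cover the other $p$. □

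**Lemma 3.** *Let $v\in\mathcal W$ satisfy $|v|\le1$, $|\mathcal Lv|\le1$, and $\omega\{v\ne0\}\le a\lesssim1$. Let $\Psi$ be the extension of $hv$ that is homogeneous of degree one. There is a function $\lambda:S^{d-1}\to\{0\}\cup[2,\infty]$ such that $\int\lambda^{4/3}dS\lesssim a$, $\nabla\Psi=0$ wherever $\lambda=0$, and, whenever $\lambda(u)<\infty$,*
$$|\Psi(x)-\langle\nabla\Psi(u),x\rangle|\le\max(\lambda(u),2)\,\bigl(h(x)-\langle\nabla h(u),x\rangle\bigr),\qquad x\in\mathbb R^d.\tag{14}$$

*Proof.* For $|\tau|\le1/2$, let $W_\tau$ be the Wulff shape of $h(1+\tau v)$, with contact set $\Gamma_\tau$. By (11), $S_{W_\tau}=p_\tau S$ with $0\le p_\tau\le1_{\Gamma_\tau}(1+\tau\mathcal Lv/m)^m$. Therefore
$$D(\tau):=\int\bigl[(1+\tau\mathcal Lv/m)^m-p_\tau\bigr]\,d\omega\gtrsim\omega(\Gamma_\tau^c).$$
Put $b=\int v\,d\omega$. Since $\mathcal Lv=0$ almost everywhere on $\{v=0\}$ and $\int\mathcal Lv\,d\omega=mb$,
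$$\int(1+\tau\mathcal Lv/m)^m\,d\omega=dV(K)+m\tau b+O(\tau^2a).$$
By Aleksandrov's lemma, the derivative of $V(W_\tau)$ is $\int vp_\tau\,d\omega$. This is both $O(a)$ and $b+O(|\tau|a+D(\tau))$. Minkowski's inequality gives
$$\int p_\tau\,d\omega\ge dV(W_\tau)^{m/d}V(K)^{1/d}\ge dV(K)+m\bigl(V(W_\tau)-V(K)\bigr)-C\tau^2a^2.$$
On subtracting, the terms $m\tau b$ cancel, and $D(\tau)\lesssim\tau^2a+|\int_0^\tau D|$. Gronwall's inequality yields $\omega(\Gamma_\tau^c)\lesssim\tau^2a$.

Let $\Lambda(u)$ be the least factor that can replace $\max(\lambda(u),2)$ in (14). For $u\in\Gamma_\tau\cap\Gamma_{-\tau}$, both functions $h\pm\tau\Psi$ lie above their tangent planes at $u$, so $\Lambda(u)\le1/|\tau|$. Thus $\omega\{\Lambda>x\}\lesssim a/x^2$ for $x\ge2$.

Set $\lambda=0$ where $\Lambda\le2$ and $\nabla\Psi=0$, and $\lambda=\max(\Lambda,2)$ elsewhere. Since $\nabla\Psi=0$ almost everywhere on $\{v=0\}$, the integral bound follows. □

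**Lemma 4.** *Let $\lambda\ge0$ belong to $L^{4/3}$. There are a partition $\{D_i\}$ of $\mathbb R^d$, unit vectors $u_i$, and numbers $J_i>0$ with the following properties.*

(i) *Each $D_i$ is a Boolean combination of $O(1)$ ellipsoids, and it meets $O(1)$ of the sets $2D_l$ and $D_l/2$.*

(ii) *For $\xi\in D_i$, we have $h(\xi)-\langle\nabla h(u_i),\xi\rangle\lesssim1$.*

(iii) *Let $T\ge1$, $I_T=\{i:D_i\cap T\mathbb A\ne\emptyset\}$, and $a_i=TJ_i$. For $i\in I_T$, the directions of the points of $D_i$ have $S$-measure $O(a_i)$. Moreover,*
$$\sum_{I_T}a_i^{-1}\lesssim T^m,\qquad\sum_{I_T}\lambda(u_i)^{4/3}a_i\lesssim\int\lambda^{4/3}\,dS.$$

*Proof.* Put $\Phi(\xi)=\log\int_Ke^{\langle x,\xi\rangle}dx$. The density on $K$ proportional to $e^{\langle x,\xi\rangle}$ has mean $b(\xi)=\nabla\Phi(\xi)$ and covariance $\Sigma(\xi)=\nabla^2\Phi(\xi)$. Regard $\Sigma$ as a Riemannian metric, with norm $|\cdot|_\xi$ and dual norm $|\cdot|_\xi^*$. Call two points *close* if their Riemannian distance is $O(1)$. For $x\in K$, call $h(\xi)-\langle x,\xi\rangle$ the *depth* of $x$ at $\xi$.

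A log-concave density $p$ with mean zero and identity covariance satisfies $p(x)\le Ce^{-c\|x\|}$, and hence $\sup p\ge c'$, with constants depending only on $d$; see [12]. This has two consequences.

First, $|D^3\Phi(\xi)(y,y,y')|\lesssim|y|_\xi^2|y'|_\xi$. Integrating along curves, we see that the norms at close points $\xi,\zeta$ are comparable and that $|b(\xi)-b(\zeta)|_\xi^*\lesssim1$.

Second, the density at a point of depth $O(1)$ is comparable to its maximum. Thus
$$x\text{ has depth }O(1)\text{ at }\xi\quad\Longrightarrow\quad|x-b(\xi)|_\xi^*\lesssim1.\tag{15}$$

By homothety about a support point, the set of depth at most $l\ge1$ has at most $l^d$ times the volume of the set of depth at most one. So the depth has bounded second moment under our density. Hence $b(\xi)$ has depth $O(1)$ at $\xi$, and $|\xi|_\xi\lesssim1$. In particular, $\xi$ and $2\xi$ are close. If $x$ has depth $O(1)$ at $\xi$, then it has depth $O(1)$ at every close $\zeta$, because
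$$h(\zeta)-\langle x,\zeta\rangle\le C+|b(\zeta)-x|_\zeta^*\,|\zeta|_\zeta\lesssim1.\tag{16}$$
Shrinking $K$ toward a support point produces a ball of radius $r/(1+\|\xi\|)$ on which the depth is $O(1)$. By (15), $\Sigma(\xi)\gtrsim(1+\|\xi\|)^{-2}I$. Consequently the values of $1+\|\xi\|$ at close points are comparable.

Take a maximal $r_0$-separated set $\{\xi_i\}$ in the Riemannian metric, where $r_0$ is a small constant. Let $E_i$ and $E_i'$ be the ellipsoids about $\xi_i$ of radii $2r_0$ and $r_0/5$ in the norm $|\cdot|_{\xi_i}$. The $E_i$ cover $\mathbb R^d$, the $E_i'$ are disjoint, and the points of $E_i$ are close to $\xi_i$. Comparing volumes shows that only $O(1)$ centers are close to a given point. The sets $D_i=E_i\setminus\bigcup_{l<i}E_l$ therefore satisfy (i).

Put $J_i=\sqrt{\det\Sigma(\xi_i)}$. Then $E_i'$ has volume $\asymp1/J_i$. The sets $b(E_i')$ are disjoint and have volumes $\asymp J_i$. For $x\in K\setminus\{0\}$, let $u(x)$ be the normal at the radial projection of $x$ to $\partial K$. Choose $x_i\in b(E_i')\setminus\{0\}$ where $\lambda(u(x))^{4/3}$ is at most its average over that set, and put $u_i=u(x_i)$.

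The radial projection of $b(\xi)$ has depth $O(1)$ at $\xi$. Indeed, projection can increase the depth only if $\langle b(\xi),\xi\rangle<0$, and then $\|\xi\|\lesssim1$. Now (16) gives (ii).

For $i\in I_T$, we have $1+\|\xi\|\asymp T$ on $E_i$. Adding the volumes of the $E_i'$ gives $\sum1/J_i\lesssim T^d$, which is the first sum in (iii). The bound on the depth of $b(\xi)$ shows that the gauge of $K$ is at least $1-C/T$ on $b(E_i')$. Integrating $\lambda(u(x))^{4/3}$ over this shell gives the second sum.

Finally, consider the points $\theta\nabla h(\xi)$ with $\xi\in D_i\setminus\{0\}$ and $1-1/T\le\theta\le1$. By (16), they have depth $O(1)$ at $\xi_i$. By (15), they fill a volume $O(J_i)$. This volume is at least $c/T$ times the $S$-measure of the directions of $D_i$. □

**Lemma 5.** *The estimate* (9) *holds under the conditions stated there.*

*Proof.* We first show that if $v\in\mathcal W$, $|v|\le\varepsilon$, $|\mathcal Lv|\le1$, and $\omega\{v\ne0\}\le a$, then
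$$|\nu[v]|\lesssim\kappa^{-1}(\log n)\,a\,\bigl(\eta+\Theta(a,\varepsilon)\bigr).\tag{17}$$
Take $\Psi$ and $\lambda$ from Lemma 3, and treat the two terms of (6) separately.

Inequality (14) gives $\|\nabla\Psi(u)\|\lesssim\lambda(u)$. It also gives
$$|\Psi(x)-\Psi(x')|\lesssim\|x-x'\|\bigl(\lambda(x/\|x\|)+\lambda(x'/\|x'\|)\bigr).$$
To see this, apply (14) at whichever of the two directions has $\lambda\ne0$. If $\lambda$ vanishes at both, then so does $\Psi$, by Euler's identity. It follows that $|\int\Psi\,d(\sigma_3-\sigma_4)|\lesssim\eta a/\kappa$.

For $\sigma_1-\sigma_2$, apply Lemma 4 and write $\lambda_i=\lambda(u_i)$. By (12), $\|v\|_\infty\lesssim\delta_0:=\min(\varepsilon,a^{1/m})$. For $T=T_0,2T_0,4T_0,\dots$, where $T_0=1/\delta_0$, define
$$\Psi_T(x)=\langle\nabla\Psi(u_i),x\rangle\qquad\text{when }Tx\in D_i.$$
On $D_i/T$ we have $|\Psi-\Psi_T|\lesssim\max(\lambda_i,2)/T$, and $\Psi_T=0$ if $\lambda_i=0$. Hence $|\Psi_{T_0}|\lesssim\lambda_i/T_0$ on $\mathbb A\cap D_i/T_0$. Likewise, on $\mathbb A\cap(D_i/T)\cap(D_l/2T)$, the function $\Psi_{2T}-\Psi_T$ is linear and is $O((\lambda_i+\lambda_l)/T)$.

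The intersections of these cells with half-spaces belong to $\mathcal D$, and $(\sigma_1+\sigma_2)(D_i/T)\lesssim a_i/\kappa$. Integrating (5) over level sets, we find that a linear function bounded by one on a cell has $(\sigma_1-\sigma_2)$-integral over it of size
$$O\bigl(\kappa^{-1}\min(a_i,\eta\sqrt{a_i})\bigr).$$
The same bound holds with the index $l$ at scale $2T$. Lemma 4(iii) and Hölder's inequality give
$$\sum_{I_T}\lambda_ia_i\lesssim a,\qquad\sum_{I_T}\lambda_i\sqrt{a_i}\le\Bigl(\sum_{I_T}\lambda_i^{4/3}a_i\Bigr)^{3/4}\Bigl(\sum_{I_T}a_i^{-1}\Bigr)^{1/4}\lesssim a^{3/4}T^{m/4}.$$

The first bound implies that $\Psi_T\to\Psi$ in $L^1(\sigma_1+\sigma_2)$. By Lemma 4(i), the term at scale $T=1/\delta$ of the telescoping series, including the initial term, contributes at most a constant times
$$\kappa^{-1}a\min\{\delta,\ \eta\,\delta^{1-m/4}a^{-1/4}\}.$$
Since $\delta\le\varepsilon$ and $\delta^m\le a$, this is $O(\kappa^{-1}a\,\Theta(a,\varepsilon))$. There are $O(\log n)$ terms with $T\le n$, and the others sum to $O(\kappa^{-1}a/n)$. This proves (17).

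To deduce (9), we may assume $g\ge0$. Put $g_0=g$. Given $0\le g_l\le2^{-l}$, let $v_l$ minimize the coercive, strictly convex functional
$$\frac12\mathcal E(v)+\int\Bigl(\frac{v^2}{2\varepsilon}+2^{-l-1}v_+-g_lv\Bigr)\,d\omega$$
over $W^{1,2}(S^{d-1})$. Replacing $v$ by $v_+$ does not increase it, so $v_l\ge0$. The Euler–Lagrange condition is
$$(\varepsilon^{-1}-\Delta)v_l=g_l-g_{l+1},$$
where $0\le g_{l+1}\le2^{-l-1}$ and $g_{l+1}=2^{-l-1}$ almost everywhere on $\{v_l>0\}$. Elliptic regularity gives $v_l\in\mathcal W$. Integrating the equation gives $\|g_{l+1}\|_1\le\|g_l\|_1\le a$. Therefore
$$\omega\{v_l\ne0\}\le2^{l+1}a,\qquad|v_l|\le2^{-l}\varepsilon,\qquad|\mathcal Lv_l|\lesssim2^{-l}.$$

At the first $l$ with $2^la\ge\omega(S^{d-1})$, stop and take $v_l=G_\varepsilon g_l$ instead. It satisfies the same bounds. Then $G_\varepsilon g=\sum v_l$, with $O(\log n)$ terms. Apply (17) to each $c2^lv_l$, and use that $\Theta$ is nonincreasing in $a$. □

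**Lemma 6.** *If $d=4$ and $k=2$, the function* (7) *satisfies $\int fG_1f\,d\omega\lesssim1/t$.*

*Proof.* It suffices to prove, for $Z\in C^1(S^3)$, that
$$\int Z^2f\,d\omega\lesssim t^{-1}\bigl(\mathcal E(Z)+\|Z\|_2^2\bigr).\tag{18}$$
Indeed, for $Z=G_1f$ the right side is $t^{-1}\int fZ\,d\omega$, while $(\int fZ\,d\omega)^2\le\|f\|_1\int Z^2f\,d\omega$.

Cover $\partial K$ by $O(1)$ graphs of convex functions $\psi$ over cubes in $\mathbb R^3$ of side $\asymp1$. We can arrange that, over the doubled cubes, $\|\nabla\psi\|\lesssim1$ and $K$ extends to a height $\gtrsim1$ above the graph. Transfer $Z$ and $f$ to these cubes by the Gauss map. For a large constant $M$, put
$$q_l(p)=\psi(p+Mte_l)+\psi(p-Mte_l)-2\psi(p),\qquad q=q_1+q_2+q_3.$$

Let $x$ be the boundary point over $p$, and let $u$ be its normal. By convexity, $K$ contains every $x'$ with $\|x'-x\|\le Mt/2$ and $\langle x-x',u\rangle\ge q(p)$. A two-dimensional flat through $x$ therefore cuts $K$ in area at least $t^2$, unless the projection of $u$ on its direction space has length $O(q(p)/t)$. The latter event has probability $O(q(p)/t)$. Thus $f\lesssim t^{-3}q$.

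On each segment of the cube parallel to $e_l$, the gradient bound gives $\int q_l\lesssim t^2$ and $\int\psi_{ll}\lesssim1$. Also $(\partial_lZ)^2\le\psi_{ll}\langle(\nabla^2\psi)^{-1}\nabla Z,\nabla Z\rangle$. By the Cauchy–Schwarz inequality, on such a segment
$$\max Z^2\lesssim\int\bigl(Z^2+\langle(\nabla^2\psi)^{-1}\nabla Z,\nabla Z\rangle\bigr).$$
The second fundamental form is $\nabla^2\psi/\sqrt{1+\|\nabla\psi\|^2}$, so the last term has integral $O(\mathcal E(Z))$ over the cube. Integrating over the segments and summing over $l$ and the charts gives (18). □

**Example.** In $\mathbb R^6$, the exponents for $V_1,\dots,V_6$ are
$$\tfrac15,\quad\tfrac29,\quad\tfrac14,\quad\tfrac27,\quad\tfrac12,\quad\tfrac25.$$
More generally, $\alpha_j<1/2$ when $d\ge4$ and $j\le d-2$, and when $j=d\ge6$. In each of these cases, Theorem 2(ii) supplies a compactly supported, absolutely continuous $\mu$ for which $\sqrt n\,(V_j(P_n)-V_j(K_\mu))$ is not tight. This $\mu$ meets the distributional hypotheses of the central limit theorem in [4].

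## 5. Final Remarks

1. The proof of Theorem 3 does not use absolute continuity. It therefore also covers the model of [1], where $X$ is the normal at a uniform boundary point of an arbitrary convex body of unit surface area. The constant $R$ then depends on the body. Our lower bound uses observations of variable length and is not asserted for that narrower model.

2. All the distributions in the proof of Theorem 2 have mean zero. Knowing $EX$ would therefore not improve any exponent over $\mathcal P_R$.

3. The powers of the logarithm have not been optimized. In particular, we do not decide whether a central limit theorem holds for the mean width when $d=3$, or for the volume when $3\le d\le5$. Nor do we exclude limit theorems with a different centering or normalization.
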